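\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ndof}{N_{\mathrm{dof}}}
\newcommand{\nptc}{N_{\mathrm{patch}}}
\newcommand{\nadj}{N_{\mathrm{adj}}}
\newcommand{\nint}{N_{\mathrm{int}}}
\newcommand{\pad}{\mathbf{P}_{\mathrm{ad}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cond}{\kappa_2\bigl(\pad^{-1/2}\bM_\epsilon\pad^{-1/2}\bigr)}

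\begin{document}
\title{A short analysis of the isogeometric multi-patch preconditioner\\ for 1-form mass matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the condition number bound of Kapidani, Loli, Sangalli, Tani and V\'azquez for their additive Schwarz preconditioner of the spline 1-form mass matrix on conforming multi-patch domains. No Schwarz theory is needed. The mass matrix and the inverse of the preconditioner are both spectrally equivalent to diagonal matrices, and the bound is read off from the product of the two diagonals. For given degrees and given bounds on the geometry and the permittivity, it is independent of the mesh size and of the number of patches, provided that the mesh of each patch is quasi-uniform with a common constant. The original proof also uses quasi-uniformity, although the original statement omits it, and we show that the statement fails if the meshes are unrestricted. On a fixed geometry, and for fixed degrees at least two, our argument identifies exactly the families of conforming meshes for which the bound holds.
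\end{abstract}

\section{Introduction}\label{sec:intro}
Consider Maxwell's equations in a bounded domain $\Omega\subset\mathbb{R}^3$ with perfectly conducting boundary. In the language of differential forms, the electric and magnetic fields are 1-forms that evolve according to
\begin{equation*}
  \partial_t(\star_\epsilon \mathrm{E})=\mathrm{d}\mathrm{H}-\mathrm{J},
  \qquad
  \partial_t(\star_\mu \mathrm{H})=-\mathrm{d}\mathrm{E},
\end{equation*}
where $\mathrm{J}$ is the current, and the Hodge operators carry the permittivity $\epsilon$ and the permeability $\mu$. After a Galerkin discretization in space, each step of an explicit time integrator requires solves with mass matrices of 1-forms, such as the $\epsilon$-weighted matrix $\bM_\epsilon$.

In isogeometric analysis~\cite{HCB} the discrete forms are mapped tensor-product splines~\cite{BRSV,BSV}, and explicit Maxwell solvers based on them were developed in~\cite{KV}. Loli, Sangalli and Tani~\cite{LST} preconditioned the scalar multi-patch mass matrix by an additive Schwarz method with one subspace per patch. Kapidani, Loli, Sangalli, Tani and V\'azquez~\cite{KLSTV} carried this construction over to 1-forms. Their main result~\cite[Theorem~2]{KLSTV} asserts that the resulting preconditioner $\pad$ satisfies
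\begin{equation}\label{eq:goal}
  \cond\le C\,\nadj(\nint+1).
\end{equation}
Here $\nadj$ and $\nint$ count adjacent and interacting patches. The constant $C$ may depend on the degrees, the geometry and $\epsilon$, but not on the meshes, the number of patches, $\nadj$ or $\nint$. The proof establishes a stable decomposition, strengthened Cauchy--Schwarz inequalities and local stability, and then appeals to the abstract theory of~\cite[Chapter~2]{TW}.

The independence of the meshes needs a qualification. The proof in~\cite{KLSTV} uses the eigenvalue bounds of~\cite[Lemma~1]{LST}, which rest on the quasi-uniformity hypothesis~\cite[Assumption~1]{LST}. This hypothesis is not repeated in~\cite{KLSTV}, but we shall see that \eqref{eq:goal} is false for unrestricted knot vectors.

In this paper we prove \eqref{eq:goal} directly, for conforming patches with quasi-uniform meshes, with $C$ depending also on the quasi-uniformity constant. The matrix $\bM_\epsilon$ is assembled from the patch mass matrices, and $\pad^{-1}$ from their inverses. If every patch matrix is replaced by an equivalent diagonal one, both assembled matrices become diagonal, and it only remains to multiply their entries. This replaces the abstract theory and the verification of its three hypotheses. The argument applies to arbitrary conforming meshes, where it gives a bound in terms of a single interface ratio $\theta$. Apart from the basic properties of B-splines, the only result we quote is Marsden's polynomial identity~\cite{Marsden}.

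The ingredients are classical. Comparing a mass matrix with a diagonal one through its local contributions is the idea of Wathen~\cite{Wathen}, and patchwise comparisons appear in the study of isogeometric mass lumping~\cite{VSB}. Closest in technique is the work of Krzysik, Southworth and Wimmer~\cite{KSW}, who assemble the inverses of finite element mass matrices with a multiplicity scaling. They express the largest preconditioned eigenvalue through the norm of a projector, and they invert local spectral equivalences to control the effect of the geometry~\cite[Theorem~2.3 and Lemma~2.4]{KSW}. The $L^2$ stability of B-splines is due to de Boor~\cite{deBoor}. We include a proof, which uses the standard device of working on a longest knot span, see~\cite{LMS}.

Section~\ref{sec:forms} describes the spline spaces. Section~\ref{sec:precond} treats a single patch and then proves the multi-patch bound. Section~\ref{sec:mesh}, which is not needed for that proof, shows why a condition on the meshes is necessary, and Section~\ref{sec:conclusions} contains our conclusions.

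\section{Discrete spline differential forms}\label{sec:forms}
We work in the setting of~\cite{KLSTV}. For symmetric matrices, $\mathbf{A}\preceq\mathbf{B}$ means that $\mathbf{B}-\mathbf{A}$ is positive semidefinite. This order is preserved by sums and by the maps $\mathbf{A}\mapsto\bR^\top\mathbf{A}\bR$, and inversion reverses it on positive definite matrices.

\subsection{Single patch}
A patch $\Omega_s$ is the image of $\widehat\Omega=(0,1)^3$ under an orientation-preserving bi-Lipschitz map $\mathbf{F}_s$. In each direction $\ell=1,2,3$ it carries a degree $p_\ell\ge1$ and an open knot vector $\Xi_\ell$ on $[0,1]$, whose interior knots have multiplicity at most $p_\ell$. Let $\Xi_\ell'$ be $\Xi_\ell$ without its first and last entry. The local basis consists of the forms $\widehat B\,\mathrm{d}\widehat x_k$, $k=1,2,3$, where $\widehat B$ is a product of three univariate B-splines: one of degree $p_k-1$ on $\Xi_k'$ in direction $k$, and one of degree $p_\ell$ on $\Xi_\ell$ in each direction $\ell\ne k$.

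We identify 1-forms with vector fields. The space $X_h^1(\Omega_s)$ consists of the forms $u$ whose pullback $\widehat u=(D\mathbf{F}_s)^\top(u\circ\mathbf{F}_s)$ lies in the span of the local basis. A change of variables gives
\begin{equation}\label{eq:pullback}
  \int_{\Omega_s}\epsilon\,|u|^2=\int_{\widehat\Omega}\widehat u^{\top}\mathcal{C}_s\,\widehat u,
  \qquad
  \mathcal{C}_s:=(\epsilon\circ\mathbf{F}_s)\det(D\mathbf{F}_s)\,(D\mathbf{F}_s)^{-1}(D\mathbf{F}_s)^{-\top}.
\end{equation}

\subsection{Multi-patch}
Let $\overline\Omega$ be the union of the closures of disjoint patches $\Omega_1,\dots,\Omega_{\nptc}$, and let $p$ be the largest degree in use. The permittivity is bounded and uniformly positive, so there are constants $0<c_-\le c_+$ with
\begin{equation}\label{eq:coeff}
  c_-\mathbf{I}\preceq\mathcal{C}_s\preceq c_+\mathbf{I}
  \qquad\text{a.e.\ in }\widehat\Omega,\quad s=1,\dots,\nptc.
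\end{equation}
They depend only on the bounds for $\epsilon$ and on a common Lipschitz constant of the maps $\mathbf{F}_s$ and $\mathbf{F}_s^{-1}$. The following conformity condition, which is~\cite[Assumption~1]{KLSTV}, is in force throughout.

\begin{assumption}\label{ass:conf}
For $s\ne r$, the spaces $X_h^1(\Omega_s)$ and $X_h^1(\Omega_r)$ have the same tangential traces on $\partial\Omega_s\cap\partial\Omega_r$.
\end{assumption}

As in~\cite{BSV,KLSTV}, the global basis $\{\beta_i\}_{i=1}^{\ndof}$ is formed by gluing the local functions whose nonzero tangential traces agree up to sign on an interface, and discarding those with a nonzero tangential trace on $\partial\Omega$. Set
\begin{equation*}
  \mathcal{S}_i:=\{s:\beta_i|_{\Omega_s}\ne0\},
  \qquad
  n_*:=\max_i|\mathcal{S}_i|.
\end{equation*}
In this construction, the functions $\beta_i$ that do not vanish on a given patch pull back, up to sign, to distinct local basis functions. Moreover, any two patches in $\mathcal{S}_i$ have an edge in common.

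A patch $\Omega_r$ is \emph{adjacent} to $\Omega_s$ if the two have an edge in common. It \emph{interacts} with $\Omega_s$ if $\supp\beta_i\cap\supp\beta_j\ne\emptyset$ for some $i,j$ with $s\in\mathcal{S}_i$ and $r\in\mathcal{S}_j$. Both notions allow $r=s$. Let $\nadj$ and $\nint$ be the largest numbers of patches that are adjacent to, respectively interact with, a single patch. Any two patches in $\mathcal{S}_i$ are adjacent and interact, so
\begin{equation}\label{eq:count}
  n_*\le\min\{\nadj,\nint\}.
\end{equation}

Finally we record the quasi-uniformity condition of~\cite[Assumption~1]{LST}, with a separate mesh size for each patch. It is assumed only where explicitly stated.

\begin{assumption}\label{ass:qu}
There is a fixed $\alpha>0$ such that, for each $s$, all nonempty knot spans of $\Omega_s$, in all three directions, have length in $[\alpha h_s,h_s]$ for some $h_s>0$.
\end{assumption}

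\section{Preconditioning}\label{sec:precond}
Let $\bR_s$ restrict a vector in $\mathbb{R}^{\ndof}$ to the indices $i$ with $s\in\mathcal{S}_i$, and on these indices define the patch mass matrix $[\bM_s]_{i,j}:=\int_{\Omega_s}\epsilon\,\beta_i\cdot\beta_j$. The global mass matrix and the preconditioner of~\cite{KLSTV} are given by
\begin{equation}\label{eq:sums}
  \bM_\epsilon=\sum_{s=1}^{\nptc}\bR_s^\top\bM_s\bR_s,
  \qquad
  \pad^{-1}=\sum_{s=1}^{\nptc}\bR_s^\top\bM_s^{-1}\bR_s.
\end{equation}
The orientation signs are absorbed in $\bM_s$, which is written $\mathbf{G}_s^\top\bM_\epsilon^s\mathbf{G}_s$ in~\cite{KLSTV}.

\subsection{Single patch estimate}
For $s\in\mathcal{S}_i$, let $w_{s,i}>0$ be the volume of the support of the pullback of $\beta_i|_{\Omega_s}$, and put $\bW_s:=\diag_i(w_{s,i})$. The next lemma is de Boor's stability estimate, in the form that we need.

\begin{lemma}\label{lem:diag}
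There are constants $0<a\le b$, depending only on $p$, $c_-$ and $c_+$, such that for every patch and all knot vectors
\begin{equation}\label{eq:local}
  a\bW_s\preceq\bM_s\preceq b\bW_s.
\end{equation}
\end{lemma}

\begin{proof}
We start in one variable. Let $u=\sum_j u_jB_j$, where $B_j$ are the B-splines of degree $q\le p$ on an open knot vector $(\xi_j)$, and let $\sigma_j=\xi_{j+q+1}-\xi_j$ be the length of $\supp B_j$. We claim that
\begin{equation}\label{eq:1d}
  \gamma\sum_j\sigma_ju_j^2\le\int_0^1u^2\le\sum_j\sigma_ju_j^2,
\end{equation}
with $\gamma>0$ depending only on $p$. The $B_j$ are nonnegative and sum to one. Hence $u^2\le\sum_ju_j^2B_j$ and $\int_0^1B_j\le\sigma_j$, which gives the upper bound.

For the lower bound we use Marsden's identity~\cite{Marsden},
\begin{equation*}
  (x-y)^q=\sum_j\psi_j(y)B_j(x),
  \qquad
  \psi_j(y):=\prod_{l=1}^q(\xi_{j+l}-y),
\end{equation*}
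valid for all real $y$ and for $x$ in any nonempty knot span. Fix $j$, and let $I$ be a longest knot span in $\supp B_j$. The quotient $\sigma_ju_j^2/\int_Iu^2$ is invariant under affine changes of variable, so in bounding it we may take $I=(0,1)$, and then $\sigma_j\le q+1$. The powers $(x-y_\nu)^q$, with $y_\nu=\nu/(q+1)$ and $\nu=0,\dots,q$, are a basis of the polynomials of degree at most $q$ (their coefficients form a scaled Vandermonde matrix). By Marsden's identity, the $q+1$ B-splines that do not vanish on $I$ span these polynomials, so they are independent on $I$. Writing $u|_I=\sum_\nu z_\nu(x-y_\nu)^q$ and comparing coefficients of $B_j$, we get
\begin{equation*}
  |u_j|=\Bigl|\sum_\nu z_\nu\psi_j(y_\nu)\Bigr|\le(q+1)^q\sum_\nu|z_\nu|\le C_q\|u\|_{L^2(I)}.
\end{equation*}
The first inequality holds because $\xi_{j+l}$ and $y_\nu$ lie in $\supp B_j$. The second is the equivalence of two fixed norms on a space of dimension $q+1$. Thus $\sigma_ju_j^2\le(q+1)C_q^2\int_Iu^2$. Each span is chosen for at most $q+1$ indices $j$, so summing over $j$ proves \eqref{eq:1d}.

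The Gram matrix of the local basis in $L^2(\widehat\Omega)^3$ is block diagonal, and each block is a Kronecker product of three univariate Gram matrices. After symmetric scaling by the numbers $\sigma_j^{-1/2}$, each factor has its eigenvalues in $[\gamma,1]$ by \eqref{eq:1d}, so the product has its eigenvalues in $[\gamma^3,1]$. These bounds persist when basis functions are removed or change sign. By \eqref{eq:pullback} and \eqref{eq:coeff}, we obtain \eqref{eq:local} with $a=\gamma^3c_-$ and $b=c_+$.
\end{proof}

\subsection{Multi-patch preconditioner}
Define
\begin{equation*}
  K:=\frac ba,
  \qquad
  \theta:=\max_i\ \max_{s,r\in\mathcal{S}_i}\frac{w_{s,i}}{w_{r,i}}.
\end{equation*}
The constant $K$ depends only on $p$ and $c_+/c_-$. The ratio $\theta$ compares the parts of the support of one basis function that lie in different patches.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:conf},
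\begin{equation}\label{eq:main}
  \cond\le K^2\theta\,n_*^2\le K^2\theta\,\nadj\nint.
\end{equation}
If Assumption~\ref{ass:qu} also holds, then $\theta\le p^3(p+1)^3\alpha^{-6}$. In that case \eqref{eq:goal} holds with $C=K^2p^3(p+1)^3\alpha^{-6}$, which depends only on $p$, $c_+/c_-$ and $\alpha$.
\end{theorem}

\begin{proof}
Inverting \eqref{eq:local} gives $b^{-1}\bW_s^{-1}\preceq\bM_s^{-1}\preceq a^{-1}\bW_s^{-1}$. Insert these inequalities and \eqref{eq:local} into \eqref{eq:sums}, and invert the resulting bounds for $\pad^{-1}$. We obtain
\begin{equation}\label{eq:global}
  a\bD\preceq\bM_\epsilon\preceq b\bD,
  \qquad
  a\bE^{-1}\preceq\pad\preceq b\bE^{-1},
\end{equation}
where $\bD:=\sum_s\bR_s^\top\bW_s\bR_s$ and $\bE:=\sum_s\bR_s^\top\bW_s^{-1}\bR_s$ are diagonal. The $i$-th diagonal entry of $\bD\bE$ is
\begin{equation}\label{eq:tau}
  \tau_i:=\sum_{s,r\in\mathcal{S}_i}\frac{w_{s,i}}{w_{r,i}}\in[1,\theta n_*^2].
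\end{equation}
Hence $\bE^{-1}\preceq\bD\preceq\theta n_*^2\,\bE^{-1}$, and \eqref{eq:global} yields
\begin{equation*}
  K^{-1}\pad\preceq\bM_\epsilon\preceq K\theta n_*^2\,\pad.
\end{equation*}
Together with \eqref{eq:count}, this proves \eqref{eq:main}.

Now let Assumption~\ref{ass:qu} hold, and take $s,r\in\mathcal{S}_i$. By Assumption~\ref{ass:conf}, the two patches have the same space of tangential traces along a common edge. Let $m$ be its dimension. Seen from $\Omega_s$, it is a univariate spline space of degree less than $p$, on a number of spans between $1/h_s$ and $1/(\alpha h_s)$. Therefore $1/h_s\le m\le p/(\alpha h_s)$. The same holds for $r$, so $h_s/h_r\le p/\alpha$ and
\begin{equation*}
  \frac{w_{s,i}}{w_{r,i}}\le\frac{(p+1)^3h_s^3}{\alpha^3h_r^3}\le\frac{p^3(p+1)^3}{\alpha^6}.
  \qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{rem:inexact}
The inexact local solvers of~\cite{KLSTV} need no separate analysis. Let $\bP_s$ be the matrix obtained in place of $\bM_s$ when $\mathcal{C}_s$ is replaced in \eqref{eq:pullback} by a symmetric coefficient $\mathcal{A}_s$, and suppose that $c_\pm$ are chosen so that the $\mathcal{A}_s$ satisfy \eqref{eq:coeff} as well. Integrating the pointwise bounds gives $(c_-/c_+)\bP_s\preceq\bM_s\preceq(c_+/c_-)\bP_s$, which is the single patch equivalence of~\cite[Theorem~1]{KLSTV}. Lemma~\ref{lem:diag} also applies to $\bP_s$, so the diagonal matrix $\boldsymbol\Delta_s$ with entries $[\bM_s]_{i,i}/[\bP_s]_{i,i}$ satisfies $K^{-1}\mathbf{I}\preceq\boldsymbol\Delta_s\preceq K\mathbf{I}$. Since $\bW_s$ is diagonal, the scaled solver $\overline{\bP}_s:=\boldsymbol\Delta_s^{1/2}\bP_s\boldsymbol\Delta_s^{1/2}$ satisfies
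\begin{equation*}
  K^{-1}a\bW_s\preceq\overline{\bP}_s\preceq Kb\bW_s.
\end{equation*}
The proof of Theorem~\ref{thm:main} uses the local matrices only through \eqref{eq:local}. The theorem therefore holds with $\bP_s$ as local solvers in $\pad^{-1}$, and with $\overline{\bP}_s$ if $K$ is replaced by $K^3$.
\end{remark}

\section{Dependence on the mesh}\label{sec:mesh}
\subsection{A lower bound}
Since the comparisons \eqref{eq:global} are two-sided, they also bound the condition number from below.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass:conf}, if all degrees $p_\ell$ are at least two, then
\begin{equation*}
  \cond\ge K^{-2}\max\{\theta,n_*^2\}.
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{eq:global}, the Rayleigh quotient $[\bM_\epsilon]_{i,i}/[\pad]_{i,i}$ lies between $K^{-1}\tau_i$ and $K\tau_i$. The condition number is thus at least $K^{-2}\max_i\tau_i/\min_i\tau_i$. For degrees at least two, some local basis function has zero tangential trace on the boundary of its patch. It is not glued to any other, so $\min_i\tau_i=1$. Finally, \eqref{eq:tau} gives $\max_i\tau_i\ge\theta$, and also $\tau_i\ge|\mathcal{S}_i|^2$ because $t+1/t\ge2$ for $t>0$.
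\end{proof}

Consequently, for a fixed geometry and permittivity and fixed degrees at least two, \eqref{eq:goal} holds uniformly over a family of conforming meshes if and only if $\theta$ is bounded on that family. Theorem~\ref{thm:main} covers every such family.

\subsection{Example: Two cubes with different mesh widths}\label{sec:example}
Let $\Omega_1=(-1,0)\times(0,1)^2$ and $\Omega_2=(0,1)^3$ be parametrized by translations, with $\epsilon=1$ and all degrees $p_\ell$ equal to two. Divide the first direction of $\Omega_2$ into $n$ equal spans, and use no other interior knots. Assumption~\ref{ass:conf} holds, $\nadj=\nint=2$, and $K$ does not depend on $n$. The global basis contains the form
\begin{equation*}
  \varphi(x_1)\cdot x_2\cdot2x_3(1-x_3)\,\mathrm{d}x_2,
  \qquad
  \varphi(x_1):=
  \begin{cases}
    (1+x_1)^2, & x_1\le0,\\
    \max\{1-nx_1,0\}^2, & x_1>0.
  \end{cases}
\end{equation*}
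Its support has volume $1$ in $\Omega_1$ and $1/n$ in $\Omega_2$. Hence $\theta\ge n$, and by Proposition~\ref{prop:lower} the condition number is at least $K^{-2}n$. No constant $C$ can therefore make \eqref{eq:goal} true for all knot vectors.

\begin{remark}
A diagonal scaling removes this growth. With $\mathbf{T}:=\diag(\tau_i)=\bD\bE$, the bounds \eqref{eq:global} give $a\bD\preceq\mathbf{T}^{1/2}\pad\mathbf{T}^{1/2}\preceq b\bD$. The preconditioner $\mathbf{T}^{1/2}\pad\mathbf{T}^{1/2}$ thus yields a condition number at most $K^2$ on all conforming meshes. For $\theta=1$ we have $\tau_i^{1/2}=|\mathcal{S}_i|$, which is the multiplicity scaling used elementwise in~\cite{KSW}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We derived the multi-patch bound of~\cite{KLSTV}, for conforming patches with quasi-uniform meshes, by summing one local matrix inequality and its inverse. The same argument covers inexact local solvers with uniformly bounded and uniformly positive definite coefficients. It replaces $\nadj(\nint+1)$ by the smaller quantity $n_*^2$, and on general conforming meshes it gives a bound that involves the knot spacing only through the interface ratio $\theta$.

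\end{document}
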